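\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathcal A}
\newcommand{\M}{\mathsf M}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\left\langle #1\right\rangle_T}

\title{Convergence of Orthogonal Coupling Dynamics beyond Gaussian Marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Orthogonal coupling dynamics lowers the quadratic transport cost of a coupling while keeping its marginals fixed. Its convergence to the optimal plan is known for Gaussian marginals with commuting covariances, where it splits into scalar Riccati equations. We remove the Gaussian hypothesis from the scalar problem. For any two positive $C^1$ densities on the line with finite fourth moments and finite Fisher information, every global classical solution with finite initial entropy converges to the optimal plan. This includes solutions started from independent samples, and requires neither log-concavity nor any bound that is uniform in time. For smooth marginals with regular tails, we also construct global classical solutions near the optimal plan. They converge exponentially, at an exact rate determined by the slope of the Monge map.
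\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background}
One way to approach the Monge--Kantorovich problem is to let a coupling relax under an evolution that preserves its marginals. For the quadratic cost, Sadr, Mohajerin Esfahani and Gorji \cite{SMG} study the \emph{orthogonal coupling dynamics} (OCD)
\begin{equation}\label{eq:ocd}
\dot X_t=Y_t-\E[Y_t\mid X_t],\qquad \dot Y_t=X_t-\E[X_t\mid Y_t].
\end{equation}
Assuming well-posedness, they show that the marginals are constant and that the cost decreases. Their convergence theorem \cite[Theorem 4.3]{SMG} concerns independent samples of two centered Gaussians with commuting covariances. The system then decouples along common eigenvectors. In a direction with variances $\sigma_\mu,\sigma_\nu$, the correlation approaches its optimal value like $e^{-2\kappa t}$, where
\begin{equation}\label{eq:gauss}
\kappa=\sqrt{\sigma_\nu/\sigma_\mu}+\sqrt{\sigma_\mu/\sigma_\nu}.
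\end{equation}
Convergence for other marginals is left open there.

Equation \eqref{eq:ocd} is the noiseless case of the projected Langevin dynamics of Conforti, Lacker and Pal, who pose its well-posedness as \cite[Open Problem 1]{CLP}. With positive noise, convergence to an entropic optimizer is proved in \cite{CLP} and extended in \cite{FSZ,SZ}. A related diffusive flow that moves only one variable is treated in \cite{CMMS}. These arguments use the diffusion. Without regularization, Nguyen and Nguyen \cite{NN} prove local exponential stability for a different evolution, the Angenent--Haker--Tannenbaum flow of maps. We know of no earlier convergence theorem for \eqref{eq:ocd} with a nonlinear Monge map.

The difficulty is already present on the line. Every coupling carried by the graph of a bijection is stationary, and such couplings are weakly dense among all couplings. Hence the decay of the velocity does not identify the limit, nor does it show that the limit is a map.

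\subsection{Main Contributions}
\begin{enumerate}
\item {\bf Convergence for General Marginals.} Theorem~\ref{thm:global} shows that on the line every global classical solution with finite initial entropy converges to the optimal plan. As in the general results of \cite{SMG}, the existence of the solution is a hypothesis.
\item {\bf Existence and Exact Exponential Rate.} Theorem~\ref{thm:local} has no such hypothesis. It constructs global solutions near the optimal plan, and shows that their mean square error above $x$ is of exact order $e^{-2\kappa(x)t}$. Here $\kappa=\hat T'+1/\hat T'$ and $\hat T$ is the Monge map. For Gaussians this is \eqref{eq:gauss}.
\end{enumerate}

\subsection{Notation and Setup}
We denote the marginals $\mu,\nu$ on $\R$ and their densities by the same letters, and their distribution functions by $F_\mu,F_\nu$. The set of couplings is $\Pi(\mu,\nu)$, and $H(p)$ is the entropy of $p$ relative to $\mu\otimes\nu$. We put
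\[
\hat T=F_\nu^{-1}\circ F_\mu,\qquad \pi^{\rm opt}=(\mathrm{id},\hat T)\#\mu,\qquad \kappa=\hat T'+1/\hat T'\ge2 .
\]
The law of $(X_t,Y_t)$ is $p_t$. We write $J_t=\E[X_tY_t]$ and $J_{\rm OT}=\int x\hat T(x)\,d\mu$. Conditional expectation given $X_t=x$ is $\E_x$, and $f^\pm$ are the positive and negative parts of $f$.

\section{Orthogonal Coupling on the Line}

\subsection{Classical Solutions}
The following assumption is in force throughout.

\begin{assumption}\label{ass:A}
The densities $\mu,\nu$ are positive and $C^1$ on $\R$. They have finite fourth moments, and $\int(\mu')^2/\mu+\int(\nu')^2/\nu<\infty$.
\end{assumption}

\begin{definition}
A \emph{global classical solution} is a process $(X_t,Y_t)_{t\ge0}$ with locally absolutely continuous paths and laws $p_t\in\Pi(\mu,\nu)$, such that
\[
\dot X_t=v_1:=Y_t-m_t(X_t),\qquad \dot Y_t=v_2:=X_t-n_t(Y_t).
\]
Here $m_t(x)$ and $n_t(y)$ are Borel versions of $\E[Y_t\mid X_t=x]$ and $\E[X_t\mid Y_t=y]$. They are required to be bounded and Lipschitz in space on each compact subset of $[0,\infty)\times\R$, with
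\[
\int_0^T\E\big[|m_t'(X_t)|+|n_t'(Y_t)|\big]\,dt<\infty\qquad\text{for each }T<\infty.
\]
\end{definition}

All these bounds may deteriorate arbitrarily fast as time grows.

\subsection{Global Convergence}

\begin{theorem}[Convergence to the optimal plan]\label{thm:global}
Every global classical solution with $H(p_0)<\infty$ satisfies
\[
\lim_{t\to\infty}\E\big|Y_t-\hat T(X_t)\big|^2=0 .
\]
In particular $W_2(p_t,\pi^{\rm opt})\to0$ and $J_t\to J_{\rm OT}$. Moreover,
\begin{equation}\label{eq:entrate}
\lim_{t\to\infty}\frac{H(p_t)}{t}=\int\kappa\,d\mu .
\end{equation}
\end{theorem}

Independent samples correspond to $H(p_0)=0$. Some restriction on $p_0$ is needed, since the decreasing rearrangement is stationary. For the scalar Gaussian solution of \cite{SMG} we have $H(p_t)=-\frac12\log(1-J_t^2/J_{\rm OT}^2)$, so \eqref{eq:entrate} recovers the exponent \eqref{eq:gauss}.

\subsection{Existence and Exponential Rate}
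Let $\Gamma(q)=(1+e^{-q})^{-1}$ and $\gamma=\Gamma'$. Put $\tau_1=F_\mu^{-1}\circ\Gamma$ and $\tau_2=F_\nu^{-1}\circ\Gamma$.

\begin{assumption}\label{ass:B}
The maps $\tau_i$ are smooth, and $\tau_i''/\tau_i'$ is bounded together with each of its derivatives. The slope $\hat T'$ lies between two positive constants.
\end{assumption}

For smooth positive densities this is only a condition on the tails. It holds if both densities are logistic outside a compact set, or both are Gaussian outside a compact set. In the latter case one uses that $\tau_i^{-1}$ has first derivative bounded away from zero and bounded higher derivatives.

We consider mixtures of increasing graphs. Let $\beta$ be uniform on the circle $\mathbb T=\R/2\pi\mathbb Z$, and let $\M$ denote the average over $\beta$. Take a small $u=(u_1,u_2)\in H^7(\R\times\mathbb T;\R^2)$ with $\M u=0$. Then
\begin{equation}\label{eq:Gi}
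\Gamma_i=\Gamma+\gamma u_i\quad\text{satisfies}\quad
\partial_q\Gamma_i=\gamma r_i,\qquad r_i=1+\partial_qu_i+(1-2\Gamma)u_i>0 .
\end{equation}
Let $U$ be uniform on $(0,1)$ and independent of $\beta$, and define $Q_i$ by $\Gamma_i(Q_i,\beta)=U$. Since $\M\Gamma_i=\Gamma$, the law $p[u]$ of $(\tau_1(Q_1),\tau_2(Q_2))$ lies in $\Pi(\mu,\nu)$. Note that $p[0]=\pi^{\rm opt}$.

\begin{theorem}[Global existence and exact rate]\label{thm:local}
Under Assumption~\ref{ass:B} there is $\eps_0>0$ with the following property. If $\M u^0=0$ and $\|u^0\|_{H^7}\le\eps_0$, then there is a global classical solution with $p_0=p[u^0]$, whose regressions $m_t,n_t$ are Lipschitz uniformly in $t$. Its error $V_t(x)=\E_x|Y_t-\hat T(x)|^2$ satisfies
\begin{equation}\label{eq:rate}
\tfrac12e^{-2\kappa(x)t}V_0(x)\le V_t(x)\le2e^{-2\kappa(x)t}V_0(x)\qquad(t\ge0,\ x\in\R).
\end{equation}
In particular $0\le J_{\rm OT}-J_t\le Ce^{-2\kappa_*t}$, where $\kappa_*=\inf\kappa\ge2$.
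\end{theorem}

\begin{remark}[Finite entropy data]
Take $u^0=(0,\epsilon\gamma\cos\beta)$ with $\epsilon>0$ small. Given $F_\nu(Y_0)=v$, we have $F_\mu(X_0)=v+\epsilon v^2(1-v)^2\cos\beta$, and $\beta$ has density $r_2\le2$ with respect to the uniform law. Comparison with the arcsine law gives $H(p_0)\le C+2\int_0^1|\log(\epsilon v^2(1-v)^2)|\,dv<\infty$. So every pair of marginals in Theorem~\ref{thm:local} has solutions to which Theorem~\ref{thm:global} applies.
\end{remark}

\begin{remark}[Higher dimensions]
Suppose that two measures on $\R^d$ are products in a common orthonormal basis, as commuting Gaussians are. Independent scalar solutions then form a solution of \eqref{eq:ocd}, and both theorems apply to it coordinate by coordinate. For arbitrary marginals in dimension $d\ge2$, convergence to the optimal plan is false. It already fails for Gaussians with non-commuting covariances \cite[Remark 4.2]{SMG}.
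\end{remark}

\section{Technical Results}\label{sec:proof}

This section proves Theorem~\ref{thm:global}. The flow preserves the coordinatewise order, which limits how much it can stretch a tangent vector. The stretching rates involve $m'$ and $n'$, on which we have no uniform bound. We compute their weighted time averages by means of the Stieltjes transform of the conditional law. This lets us exclude oscillations, and then identify the limit by a rank argument.

\subsection{Basic Identities}
Fix a solution as in the theorem. We omit the index $t$, and inside expectations $m'$ and $n'$ stand for $m_t'(X_t)$ and $n_t'(Y_t)$. Constants may depend on $\mu,\nu,H(p_0)$ and on fixed cutoffs and test functions, but not on times or scales. Each statement has a mirror version with $X$ and $Y$ exchanged. The densities are bounded, because $\mu',\nu'\in L^1$.

For $T\ge2$ we use the time average
\[
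\av f=\frac2T\int_0^T\Big(1-\frac tT\Big)f(t)\,dt,\qquad\text{for which}\qquad
\big\langle\dot f\big\rangle_T=\frac2{T^2}\int_0^T(f(t)-f(0))\,dt .
\]
Put $\delta(t)=\E[v_1^2+v_2^2]^{1/2}$. Since $\dot J_t=\delta^2$ and $J_t$ is bounded,
\begin{equation}\label{eq:diss}
\delta\le C,\qquad\int_0^\infty\delta^2dt\le C,\qquad\av\delta\le CT^{-1/2}.
\end{equation}
For Lipschitz $l$ we will often use $\E_x|l(Y)-l(m(x))|\le C\E_x|v_1|$. As $\mu m\in W^{1,1}(\R)$ for a.e.\ $t$, integration by parts gives
\begin{equation}\label{eq:Em}
\E[m']=-\E\big[Y(\mu'/\mu)(X)\big]=O(1).
\end{equation}

Let $l\in C^1$ be bounded with bounded derivative. Differentiating $\E[\varphi(X)l(Y)]$ gives, in distributions,
\begin{equation}\label{eq:mom}
\partial_t\big(\mu\E_xl(Y)\big)+\partial_x\big(\mu\E_x[v_1l(Y)]\big)=\mu\E_x[v_2l'(Y)].
\end{equation}
Hence, for $\chi\in C_c^1(\R)$, the primitive $\A(t,x)=\int_{-\infty}^x\chi(x')\E_{x'}l(Y)\,dx'$ satisfies
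\begin{equation}\label{eq:prim}
\partial_t\A=-\chi(x)\E_x[v_1l(Y)]+O(\delta),\qquad\|\partial_t\A\|_{L^2(\mu)}\le C\delta .
\end{equation}
The $O(\delta)$ term is uniform in $x$.

Suppose that $\psi(t,x)$ is continuous and Lipschitz in $x$, with $\partial_t\psi\in L^2_{\rm loc}$. Then almost surely $\psi(t,X_t)$ is locally absolutely continuous, with derivative $\partial_t\psi+v_1\partial_x\psi$. This follows by mollification, because $X_t\sim\mu$. We call such a $\psi$ \emph{admissible} if it vanishes for $|x|\ge R$ and
\[
|\psi|+|\partial_x\psi|\le C,\qquad\|\partial_t\psi\|_{L^2(\R)}\le C\delta ,
\]
with fixed $R$ and $C$.

Finally, $\E_x[v_1l(Y)]\ge0$ when $l$ is nondecreasing, since it is the conditional covariance of $Y$ and $l(Y)$. So $\E[k(X_t)l(Y_t)]$ is nondecreasing in $t$ for nondecreasing $k,l$ of the above class. By tightness, $p_t$ converges weakly to some $p_\infty\in\Pi(\mu,\nu)$.

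\subsection{Stretching of Tangent Vectors}
Let $\rho_0$ be the density of $p_0$ with respect to $\mu\otimes\nu$, evaluated at $(X_0,Y_0)$. Along each trajectory solve
\[
\dot a=-m'a+b,\qquad\dot b=a-n'b,\qquad a_0=\frac1{\rho_0\mu(X_0)},\quad b_0=\frac1{\rho_0\nu(Y_0)} .
\]
Both components stay positive. Put $s=b/a$, $\ell_1=-\log(\mu(X)a)$ and $\ell_2=-\log(\nu(Y)b)$. Then $\ell_i(0)=\log\rho_0$ is integrable, and
\begin{equation}\label{eq:ell}
\dot\ell_1=m'-s-\frac{\mu'}\mu(X)v_1,\qquad\dot\ell_2=n'-\frac1s-\frac{\nu'}\nu(Y)v_2 .
\end{equation}

\begin{lemma}[Stretching bounds]\label{lem:stretch}
We have $\E e^{-\ell_i}\le2$, and
\begin{equation}\label{eq:budget}
\E|\ell_i(t)|+\int_0^t\E\Big[s+\frac1s+(\ell_1-\ell_2)^2\Big]\le C(1+t),\qquad
\int_0^t\E s\le C+\int_0^t\E[m'] .
\end{equation}
If $\phi=\psi(t,X)\theta(Y)$ with $\psi$ admissible and $\theta\in C_c^\infty(\R)$, then
\begin{equation}\label{eq:exchange}
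\av{\E[\phi(m'-s)]}=\av{\E[\phi(n'-1/s)]}+O(T^{-1/2}).
\end{equation}
\end{lemma}

\begin{proof}
The time-$t$ flow of the field $(y-m(x),x-n(y))$ is locally bi-Lipschitz on an open set of full $p_0$-measure. Almost everywhere, its differential solves the linear system defining $(a,b)$. The field is cooperative, so by Kamke's comparison principle \cite{Smith} $X_t$ is nondecreasing in each initial coordinate. Integrating over the domain of the flow, we get
\[
\E[\mu(X_t)a_t]\le\iint\big(\nu(y)\,\partial_xF_\mu(X_t)+\mu(x)\,\partial_yF_\mu(X_t)\big)\,dx\,dy\le2 .
\]
In particular $\ell_i^-$ is bounded in $L^2$.

Now integrate \eqref{eq:ell} and take expectations. The last term of each equation has mean zero, so
\[
\E\ell_1(t)+\int_0^t\E s=H(p_0)+\int_0^t\E[m'],
\]
and likewise for $\ell_2$. With \eqref{eq:Em} this proves \eqref{eq:budget}, except for the term $\ell_1-\ell_2=\log s+\log\nu(Y)-\log\mu(X)$. For that term use $(\log s)^2\le s+1/s$ and $\int\mu\log^2\mu\le C\int\sqrt\mu<\infty$.

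The difference of the two averages in \eqref{eq:exchange} is $\av{\E[\phi\frac d{dt}\log s]}$. Integrate by parts in time. The claim follows from \eqref{eq:diss}, $\|\dot\phi\|_{L^2}\le C\delta$ and $\int_0^T\E(\log s)^2\le CT$.
\end{proof}

\subsection{Weighted Compression Rates}
Write $z=\xi+i\zeta$ with $\zeta>0$, and define
\[
S=\E_x\frac1{Y-z},\qquad N=\E_x\frac{v_1}{Y-z}=1+(z-m)S,\qquad W=\E_x\frac{v_2}{(Y-z)^2}.
\]
The use of $S$ is suggested by the equations of isotachophoresis, whose Riemann invariants are zeros of a discrete transform of this kind; see \cite{DG} for that system. By Jensen's inequality,
\begin{equation}\label{eq:Sbound}
\zeta/\E_x|Y-z|^2\le\operatorname{Im}S\le|S|\le1/\zeta .
\end{equation}
Let $L=\log S$, with the principal branch. We claim that, in distributions in $(t,x)$,
\begin{equation}\label{eq:star}
\mu m'S=\partial_t\big(\mu(SL-S)\big)+\partial_x(\mu NL)-\mu\,\partial_x(L+N)+\mu WL .
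\end{equation}

Indeed, \eqref{eq:mom} reads $\partial_tS+\partial_x((z-m)S)=g$, where $g=-W-N\mu'/\mu$. The chain rule gives
\[
\partial_t(SL-S)+\partial_x\big((z-m)(SL-S)\big)=m'S+gL .
\]
This is \eqref{eq:star}, because $(z-m)(SL-S)=(N-1)(L-1)$. To justify the chain rule, mollify $S$ in $x$. Since $m$ is locally Lipschitz, the commutator tends to zero in $L^2_{\rm loc}$ \cite[Lemma II.1]{DL}. The logarithms of the mollified functions converge in $L^2_{\rm loc}$, by \eqref{eq:Sbound} and Jensen's inequality for $-\log\operatorname{Im}S$. By \eqref{eq:mom}, the identity \eqref{eq:star} remains true when a constant is added to $L$.

For a function $\theta$ of $y$, put $[\theta]_r=|\theta|+r|\partial_y\theta|+r^2|\partial_y^2\theta|$.

\begin{lemma}[Weighted compression]\label{lem:comp}
\textup{(a)} Let $0<r\le1$, and let $\psi$ be admissible on a time interval. Suppose that $\theta(t,y)$ is smooth in $y$, vanishes for $|y|\ge R$, and satisfies $[\theta]_r\le Cr$ and $\|[\partial_t\theta]_r\|_{L^2}\le C\delta$. Let $\Theta$ be a primitive of $\theta$ in $y$. Then
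\[
\E[\psi(t,X)\theta(t,Y)m']=-\int\partial_x(\mu\psi)\,\Theta(t,m)\,dx+\dot B+O\big(\delta\log^2(2/r)\big),
\]
where $B$ is absolutely continuous and $|B|\le C\|\psi\|_\infty$.

\textup{(b)} If $k'\in C_c^\infty(\R)$, then $\int_0^T\E[k(X)k(Y)m']\,dt=O(T)$.
\end{lemma}

\begin{proof}
(a) We use an almost analytic extension, as in the Helffer--Sj\"ostrand calculus \cite{Davies}. Multiply $\theta(\xi)+i\zeta\theta'(\xi)$ by a smooth even function of $\zeta/r$ that equals one on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$. The Cauchy--Pompeiu formula then gives
\[
\theta(y)=\operatorname{Re}\iint_{\zeta>0}\frac{\omega(z)}{y-z}\,d\xi\,d\zeta,\qquad
|\omega|\le C\zeta r^{-2}[\theta]_r(\xi)\one_{\zeta\le r}.
\]
Thus $|\omega|\le C\zeta/r$. By linearity, $\partial_t\omega$ obeys the displayed bound with $\partial_t\theta$ in place of $\theta$.

Multiply \eqref{eq:star} by $\psi\omega$, integrate in $x$ and $z$, and take real parts. The left side becomes $\E[\psi\theta m']$. Put
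\[
B=\operatorname{Re}\iiint\mu\psi\omega(SL-S),\qquad L_0=\log\frac1{m-z}.
\]
Up to a term independent of $x$, we have $\operatorname{Re}\iint\omega L_0=-\Theta(m)$. This produces the main term. What remains is the real part of
\begin{equation}\label{eq:rem}
\iiint\Big\{\omega\big[\partial_x(\mu\psi)(L-L_0+N)-\mu\,\partial_x\psi\,NL+\mu\psi WL\big]-\mu\,\partial_t(\psi\omega)(SL-S)\Big\}.
\end{equation}

Let $\lambda=\log(2/\zeta)$ and $\Lambda=\log(e+\E_xY^2)$, so that $\|\Lambda\|_{L^2(\mu)}\le C$. For $|\xi|\le R$ and $\zeta\le1$, \eqref{eq:Sbound} gives $|L|+|L_0|\le C\Lambda\lambda$. Also $e^{L-L_0}=1-N$ and $|\operatorname{Im}(L-L_0)|<\pi$. Treating $|N|\le\frac12$ and $|N|>\frac12$ separately, we obtain $|L-L_0|\le C|N|\Lambda\lambda$. Moreover,
\[
\int_{-R}^R|S|\,d\xi\le C\lambda,\qquad
\int_{-R}^R|N|\,d\xi\le C\lambda\E_x|v_1|,\qquad
\int|W|\,d\xi\le\frac\pi\zeta\E_x|v_2| .
\]
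These estimates give the bound on $B$. By Cauchy--Schwarz in $x$, they also bound all terms of \eqref{eq:rem} not containing $\partial_t\omega$ by
\[
C\delta\int_0^r\frac\zeta r\Big(\lambda^2+\frac\lambda\zeta\Big)d\zeta\le C\delta\log(2/r).
\]
Since $\nu$ is bounded, Schur's test shows that the kernel $|y-\xi-i\zeta|^{-1}$ maps $L^2(-R,R)$ to $L^2(\nu)$ with norm at most $C\lambda$. So the term containing $\partial_t\omega$ is at most $C\delta\int_0^r\zeta r^{-2}\lambda^2d\zeta\le C\delta\log^2(2/r)$.

(b) Extend $k$ smoothly to $\mathbb C$, symmetrically under conjugation, as follows. Near the real axis use $k(\xi)+i\zeta k'(\xi)$. For large $|z|$ use a function of $\arg z$ that equals $k(\pm\infty)$ on $\{|\zeta|\le\pm\xi\}$. The Cauchy--Pompeiu formula for $k(y)-k(0)$ gives
\[
k(y)=c+\operatorname{Re}\iint_{\zeta>0}\Big\{\frac{\omega_0(z)}{y-z}+\omega_1(z)\Big(\frac1{y-z}+\frac1z\Big)\Big\}.
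\]
Here $\omega_0$ has bounded support and is $O(\zeta)$, while $\omega_1$ is supported in $\{\zeta\ge\max(1,|\xi|)\}$ and is $O(1/|z|)$.

The constant contributes $O(T)$, by integration by parts in $x$. For the other terms, test \eqref{eq:star} against $k(x)$ and note that $(\mu k)'/\mu\in L^2(\mu)$. The bounds on $L,S,N,W$ from (a) show that $\omega_0$ contributes $O(T)$.

On the support of $\omega_1$ we have $|Y-z|\ge|z|/2$. There we take $L=\log(-zS)$, and add $\mu m'/z$ to both sides of \eqref{eq:star}:
\[
\mu m'\Big(S+\frac1z\Big)=\partial_t\Big(\mu\Big(SL-S-\frac1z\Big)\Big)+\partial_x(\mu NL)-\mu\,\partial_x\Big(L-\frac mz+N\Big)+\mu WL .
\]
Put $\varrho=(\E_xY^2)^{1/2}/|z|$. Then $-zS=1+m/z+O(\varrho^2)$, and $c/(1+\varrho^2)\le|zS|\le2$ by \eqref{eq:Sbound}. It follows that
\[
|L|+|N|+|zS+1|\le C\varrho,\qquad|L-m/z|+|N|\le C\varrho^2,\qquad|W|\le C\E_x|v_2|/|z|^2 .
\]
Thus $SL-S-1/z$, $NL$, $L-m/z+N$ and $WL$ are all bounded by $C|z|^{-2}\E_x[1+Y^2+v_2^2]$. The last factor is bounded in $L^2(\mu)$ by the fourth moment assumption. Since $|z|^{-3}$ is integrable at infinity, $\omega_1$ contributes $O(T)$ too.
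\end{proof}

\subsection{Absence of Oscillations}
We first need a crude bound on the vertical transport of $\ell_1$.

\begin{lemma}[Flux bound]\label{lem:flux}
For each $R$, $\ \int_0^T\E\big[\ell_1^+|v_2|\one_{|X|,|Y|\le R}\big]dt\le CT^2$.
\end{lemma}

\begin{proof}
Let $k$ be nondecreasing, with $k'\in C_c^\infty$ and $k(x)=x$ for $|x|\le R+1$. Let $\A_1(t,x)=\int_{-\infty}^xk'(x')\E_{x'}k(Y)\,dx'$, and let $\A_2(t,y)$ be its mirror version. Put
\[
\Phi_1=\A_1(t,X)-k(X)k(Y),\qquad\Phi_2=\A_2(t,Y),\qquad\Phi=\Phi_1+\Phi_2 .
\]
These processes are bounded, and their derivatives are bounded in $L^2$. By \eqref{eq:prim},
\[
\dot\Phi=-k'(X)D_1(X,Y)-k'(Y)D_2(X,Y)+O(\delta),
\]
where $D_1(x,y)=\E_x[(k(y)-k(Y))(y-Y)]\ge0$ and $D_2$ is its mirror version. For $|x|\le R$ and any $x'$ we have $(k(x)-k(x'))(x-x')\ge|x-x'|-1$. Hence $|v_2|\one_{|X|,|Y|\le R}\le C-\dot\Phi$.

Multiply by $\ell_1^+$. By Lemma~\ref{lem:stretch}, it remains to bound the expectation of
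\[
-\int_0^T\ell_1\dot\Phi=-\big[\ell_1\Phi_1+\ell_2\Phi_2\big]_0^T+\int_0^T\big(\Phi_1\dot\ell_1+\Phi_2\dot\ell_2+(\ell_2-\ell_1)\dot\Phi_2\big).
\]
We have $\E[\A_1m']=-\int\partial_x(\mu\A_1)m\,dx=O(1)$, and likewise $\E[\A_2n']=O(1)$. So this expectation is $O(T)$, by \eqref{eq:ell}, \eqref{eq:budget} and Lemma~\ref{lem:comp}(b).
\end{proof}

Fix a nondecreasing $l:\R\to[0,1]$ with $l'\in C_c^\infty$, and put $g(t,x)=\E_xl(Y_t)$. A superscript $r$ denotes convolution in $x$ with a standard mollifier supported in $(-r/2,r/2)$. Let $\eta$ be the power of two in $(T^{-2}/2,T^{-2}]$.

\begin{lemma}[Small scales]\label{lem:small}
For each $R$, $\ \av{\|g-g^\eta\|_{L^1(-R,R)}}\to0$ as $T\to\infty$.
\end{lemma}

\begin{proof}
\emph{Step 1: a monotone weight.}
Fix $y_-<y_+$. Take smooth $l_\pm:\R\to[0,1]$ with compactly supported derivatives, such that $l_+$ is nondecreasing and vanishes below $y_+$, and $l_-$ is nonincreasing and vanishes above $y_-$. Put $g_\pm=\E_xl_\pm(Y)$ and
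\[
\A_+(t,x)=\E[l_+(Y)\one_{X\le x}],\qquad\A_-(t,x)=\E[l_-(Y)\one_{X>x}].
\]
As in \eqref{eq:mom},
\begin{align*}
\partial_t\A_+&=-\mu\E_x[v_1l_+(Y)]+\E[v_2l_+'(Y)\one_{X\le x}],\\
\partial_t\A_-&=\mu\E_x[v_1l_-(Y)]+\E[v_2l_-'(Y)\one_{X>x}].
\end{align*}
All four terms are nonpositive; for those containing $v_2$, condition on $Y$. So $\A_\pm$ decrease in time. Being equi-Lipschitz in $x$, they converge locally uniformly as $t\to\infty$. For $y\in[y_-,y_+]$ we also get
\begin{equation}\label{eq:mono}
\big(\partial_t+(y-m)\partial_x\big)\A_\pm\le\pm\mu\E_x[(y-Y)l_\pm(Y)]\le0 .
\end{equation}

Cover $[-R-1,R+1]$ by consecutive cells of length $\eta$. Fix $\eps>0$, and divide $[\sqrt T,T]$ into $M=\lceil\eps/\eta\rceil$ equal windows. On a window $[t',t'']$ and a cell $I=[x',x'']$, set
\[
\psi(t,x)=\min\big\{\A_+(t,x)-\A_+(t',x'),\ \A_-(t,x)-\A_-(t',x'')\big\}^+ .
\]
This function vanishes at both ends of each cell, and we extend it by zero outside the cells. On each window it is admissible and satisfies $0\le\psi\le C\eta$ and $(\partial_x\psi)^\pm\le\mu g_\pm$. It also inherits the nonpositive transport derivative in \eqref{eq:mono}.

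\emph{Step 2: the weight is small.}
Take $\theta\in C_c^\infty(y_-,y_+)$ with $\theta\ge0$ and $\int\theta=1$, and let $\Theta(y)=\int_{-\infty}^y\theta$. Since $l_+(1-\Theta)=l_-\Theta=0$, we have $g_+(1-\Theta(m))+g_-\Theta(m)\le C\E_x|v_1|$. Therefore
\[
-\int\partial_x(\mu\psi)\Theta(m)\le-\int\mu(\partial_x\psi)^++C(\delta+\eta)\le-c\sum_I\max_I\psi+C(\delta+\eta).
\]
Let $\phi=\psi(t,X)\theta(Y)\ge0$. By Step 1, $\dot\phi\le\psi\theta'(Y)v_2$ and $\|\dot\phi\|_{L^2}\le C\delta$. Since $s>0$, \eqref{eq:ell} gives
\[
\phi m'\ge\frac d{dt}(\phi\ell_1)-\ell_1^+\psi|\theta'(Y)v_2|-\ell_1^-|\dot\phi|-C|v_1| .
\]
Integrate over each window, take expectations, and apply Lemma~\ref{lem:comp}(a) with $r=1$. By \eqref{eq:budget}, the boundary terms cost at most $C\eta T$ per window. Summing over windows and using Lemma~\ref{lem:flux} and \eqref{eq:diss}, we obtain
\begin{equation}\label{eq:psi}
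\int_{\sqrt T}^T\sum_I\max_I\psi\,dt\le C\big(M\eta T+\eta T^2+\sqrt T\big)\le C\eps T+o(T).
\end{equation}

\emph{Step 3: inversions within cells are rare.}
Let
\[
h_I(t)=\max_{x\in I}\min\Big\{\int_{x'}^x\mu g_+,\ \int_x^{x''}\mu g_-\Big\}.
\]
The difference $h_I-\max_I\psi$ is at most the decrease of $\A_+(\cdot,x')+\A_-(\cdot,x'')$ over the current window. These decreases telescope. After summation over cells and integration in time, they contribute at most
\[
\frac TM\cdot\frac C\eta\sup_{|x|\le R+2}\sum_\pm\big(\A_\pm(\sqrt T,x)-\A_\pm(T,x)\big)=o(T)
\]
for fixed $\eps$. Also $\sum_Ih_I\le1$. Since $\eps$ is arbitrary, \eqref{eq:psi} gives $\av{\sum_Ih_I}\to0$.

Choose $x_*\in I$ at which both integrals in the definition of $h_I$ equal $h_I$. Every pair $x<\tilde x$ has $x<x_*$ or $\tilde x>x_*$. So the integral of $g_+(x)g_-(\tilde x)$ over such pairs in $I$ is at most $C\eta h_I$. Using two grids shifted by $\eta/2$, we conclude that
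\begin{equation}\label{eq:inv}
\av{\frac1\eta\int_0^{\eta/2}\!\!\int_{-R}^Rg_+(t,x)g_-(t,x+h)\,dx\,dh}\to0 .
\end{equation}

For any $\eps'>0$, a fine partition of an interval containing the support of $l'$ provides finitely many pairs $l_{\pm,j}$ as in Step 1 such that
\[
l(y)-l(\tilde y)\le\eps'+\sum_jl_{+,j}(y)l_{-,j}(\tilde y)\qquad\text{for all }y,\tilde y .
\]
Integrate this against the product of the conditional laws at $x$ and $x+h$. It follows that \eqref{eq:inv} holds with integrand $(g(t,x)-g(t,x+h))^+$. Since $\int_{-R}^R(g(t,x)-g(t,x+h))\,dx=O(h)$, it also holds with the absolute value. As $R$ is arbitrary, the lemma follows.
\end{proof}

\begin{proposition}[The limit is an invertible map]\label{prop:graph}
There are Borel maps $\sigma_1,\sigma_2$ such that $y=\sigma_1(x)$ and $x=\sigma_2(y)$ for $p_\infty$-almost every $(x,y)$.
\end{proposition}

\begin{proof}
Fix $0\le\chi\in C_c^\infty(\R)$ and a dyadic $r\le1$. Let $\A$ be a primitive of $g$ as in \eqref{eq:prim}, formed with a cutoff equal to one within distance one of $\operatorname{supp}\chi$. For large $T$ put
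\[
\psi=\chi(\A^\eta-\A^r)=\sum_{r'}\psi_{r'},\qquad\psi_{r'}=\chi(\A^{r'}-\A^{2r'}),
\]
where $r'$ runs over the $O(\log T)$ dyadic numbers in $[\eta,r/2]$. Then $\psi$ is admissible, $|\psi|\le Cr$, and $\partial_x\psi=\chi(g^\eta-g^r)+O(r)$. Moreover $[\psi_{r'}]_{r'}\le Cr'$ and $\|[\partial_t\psi_{r'}]_{r'}\|_{L^2}\le C\delta$.

Let $\phi=\psi(t,X)l'(Y)$. Lemma~\ref{lem:comp}(a) at scale one gives
\[
\av{\E[\phi m']}=-\av{\int\mu\chi(g^\eta-g^r)g\,dx}+O(r)+o(1).
\]
Now apply the mirror version of that lemma to each product $l'(Y)\psi_{r'}(t,X)$, at scale $r'$. A primitive of $\psi_{r'}$ is $O(r')$, so summation gives
\[
\av{\E[\phi n']}=O(r)+O(T^{-1/2}\log^3T).
\]
The terms of \eqref{eq:exchange} containing $s$ and $1/s$ are $O(r)$, by \eqref{eq:budget}. Combining these facts with Lemma~\ref{lem:small}, we find
\[
\limsup_{T\to\infty}\Big|\av{\int\mu\chi(g-g^r)g\,dx}\Big|\le Cr .
\]

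As $t\to\infty$, $g(t,\cdot)$ converges weakly-$*$ to $g_\infty(x)=\E_{p_\infty}[l(Y)\mid X=x]$, and $g^r\to g_\infty^r$ locally uniformly. Also $\int\mu\chi g^2=\E[\chi(X)l(Y)^2]+O(\delta)$. Letting $r\to0$, we obtain
\[
\E_{p_\infty}[\chi(X)l(Y)^2]=\int\mu\chi g_\infty^2 .
\]
So $l(Y)$ has zero conditional variance given $X$ under $p_\infty$. Countably many functions $l$ of our class separate points, which gives $\sigma_1$. The mirror argument gives $\sigma_2$.
\end{proof}

\subsection{Identification of the Limit}

\begin{proof}[Proof of Theorem~\ref{thm:global} (Convergence to the optimal plan)]
Let $F$ be the distribution function of $p_\infty$. Put $G=\one_{\sigma_1(x)\le y}$ and $K=\one_{\sigma_2(y)\le x}$. Then
\[
F_x=\mu G,\qquad F_y=\nu K,\qquad\mu G_y=\nu K_x=F_{xy}=p_\infty .
\]

\emph{Step 1: a balance law.}
By \eqref{eq:budget}, along a sequence $T\to\infty$ the measures $\varphi\mapsto\av{\E[s\varphi(X,Y)]}$ and $\varphi\mapsto\av{\E[s^{-1}\varphi(X,Y)]}$ converge vaguely to finite measures $\mathfrak s_1$ and $\mathfrak s_2$. The matrix measure
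\[
\mathfrak S=\begin{pmatrix}\mathfrak s_1&-p_\infty\\-p_\infty&\mathfrak s_2\end{pmatrix}
\]
is positive semidefinite, because $\left(\begin{smallmatrix}s&-1\\-1&1/s\end{smallmatrix}\right)$ is. The variables in \eqref{eq:Em} are uniformly integrable, as the marginals are fixed. So $\E[m']\to-\int\mu'\sigma_1$, and \eqref{eq:budget} gives
\begin{equation}\label{eq:mass}
\mathfrak s_1(\R^2)\le-\int\mu'\sigma_1\,dx .
\end{equation}

For fixed $\psi,\theta\in C_c^\infty(\R)$, Lemma~\ref{lem:comp}(a) yields
\begin{equation}\label{eq:lim}
\av{\E[\psi(X)\theta(Y)m']}\to-\int(\mu\psi)'\Theta(\sigma_1)\,dx=\iint(\mu\psi)'\theta\,G\,dx\,dy .
\end{equation}
Products span a dense space of test functions. So \eqref{eq:exchange} gives the distributional identity
\begin{equation}\label{eq:P}
P:=-\mu G_x-\mathfrak s_1=-\nu K_y-\mathfrak s_2 .
\end{equation}

\emph{Step 2: bounded variation.}
By \eqref{eq:P}, $F_{xx}-F_{yy}$ is a Radon measure. Hence so is
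\[
(\partial_x-i\partial_y)(F_x-iF_y)=F_{xx}-F_{yy}-2ip_\infty .
\]
After multiplication by a smooth cutoff, $F_x-iF_y$ is therefore the convolution of a finite measure with $1/(2\pi(x-iy))$. Write $\Delta_hf=f(\cdot+h)-f$ for $h\in\R^2$. The second difference of this kernel is integrable, and by scaling its $L^1$ norm is $C|h|$. Since $1/\mu$ and $1/\nu$ are locally Lipschitz, $\Delta_h^2G$ and $\Delta_h^2K$ are $O(|h|)$ in $L^1_{\rm loc}$.

A function with values in $\{0,1\}$ satisfies $|\Delta_hf|\le|\Delta_h^2f|$ pointwise. Thus $G,K\in BV_{\rm loc}(\R^2)$, and $P$ is a Radon measure.

\emph{Step 3: the rank argument.}
The derivative of a $BV$ map with finitely many values consists only of its jump part, and so has a density of rank one \cite[Chapters 3--4]{AFP}. On the other hand, \eqref{eq:P} says that
\[
-\begin{pmatrix}\mu&0\\0&\nu\end{pmatrix}\begin{pmatrix}G_x&G_y\\K_x&K_y\end{pmatrix}=P\,\mathrm{Id}+\mathfrak S .
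\]
Take densities with respect to a common dominating measure. Wherever the density of $P$ is positive, the right side is positive definite, while the left side has rank at most one. Hence $P\le0$.

In \eqref{eq:lim} take $\psi=\theta$ to be dilated cutoffs increasing to one, with $\Theta(0)=0$. Dominated convergence and \eqref{eq:mass} give
\[
P(\R^2)=-\int\mu'\sigma_1\,dx-\mathfrak s_1(\R^2)\ge0 .
\]
So $P=0$, and $\mu G_x=-\mathfrak s_1\le0$. Therefore $\sigma_1$ agrees a.e.\ with a nondecreasing function. That is, $\sigma_1=\hat T$ and $p_\infty=\pi^{\rm opt}$. Since $\hat T$ is continuous, $Y_t-\hat T(X_t)\to0$ in probability. Both terms have law $\nu$, so the convergence holds in $L^2$.

\emph{Step 4: entropy.}
The Jacobian determinant of the flow is $\exp(-\int_0^t(m'+n'))$. As the marginals are fixed, this gives $H(p_t)=H(p_0)+\int_0^t\E[m'+n']$. We have seen that $\E[m']\to-\int\mu'\hat T=\int\hat T'\,d\mu$. Likewise $\E[n']\to\int(\hat T^{-1})'\,d\nu=\int(1/\hat T')\,d\mu$. This proves \eqref{eq:entrate}.
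\end{proof}

\section{Characterization near the Optimal Plan}

This section proves Theorem~\ref{thm:local}, independently of Section~\ref{sec:proof}. We use the notation \eqref{eq:Gi} and work in the closed subspace $\M u=0$. Put
\[
c_1=\tau_2'/\tau_1',\qquad c_2=1/c_1,\qquad f=u_1-u_2,
\]
so that $c_1+c_2=\kappa\circ\tau_1$. Define $d_1$ and $w_1$ by
\[
\Gamma_2(q+d_1,\beta)=\Gamma_1(q,\beta),\qquad w_1=\frac{\tau_2(q+d_1)-\tau_2(q)}{\tau_1'(q)},
\]
and define $d_2,w_2$ by exchanging the indices. We will solve
\begin{equation}\label{eq:u}
\partial_tu_i=\mathcal F_i(u):=-r_i(w_i-\bar w_i),\qquad\bar w_i=\M[r_iw_i].
\end{equation}
Note that $\M r_i=1$, so $\M\mathcal F=0$. Recall also that $H^5\subset W^{3,\infty}$ on $\R\times\mathbb T$.

\begin{lemma}[Preparatory for Theorem~\ref{thm:local}]\label{lem:F}
If $\eps_1$ is small, the following statements hold on $\{u\in H^7:\|u\|_{H^5}\le\eps_1\}$.
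\begin{enumerate}
\item[(a)] Pointwise, $r_1w_1-c_1f$ and $r_2w_2+c_2f$ are $O(\|f\|_{C^1}|f|)$. Consequently $\|\mathcal F\|_{L^2}\le C\|f\|_{L^2}$, and
\begin{equation}\label{eq:f}
\mathcal F_1-\mathcal F_2=-(c_1+c_2)f+O\big(\|f\|_{C^1}(|f|+\M|f|)\big).
\end{equation}
\item[(b)] We have $\|w_i\|_{H^k}\le C\|u\|_{H^k}$ for $k\le7$, and $\|\mathcal F\|_{H^6}\le C\|u\|_{H^7}$. The map $\mathcal F:H^7\to H^6$ is Lipschitz on bounded sets.
\item[(c)] For $|\alpha|=7$, and likewise with the indices exchanged,
\[
\big\|\partial^\alpha w_1-c_1\big[\partial^\alpha u_1-(\partial^\alpha u_2)(q+d_1,\beta)\big]\big\|_{L^2}\le C\big(\eps_1\|u\|_{H^7}+\|u\|_{H^6}\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\Gamma^{-1}\circ\Gamma_i=q+a_i$, where
\[
a_i=\log\frac{1+(1-\Gamma)u_i}{1-\Gamma u_i}=u_i+O(u_i^2).
\]
Hence
\begin{equation}\label{eq:d}
d_1=a_1-a_2(q+d_1,\beta),
\end{equation}
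which shows that $\|d_1\|_{C^1}\le C\eps_1$. By Assumption~\ref{ass:B}, $w_1=c_1d_1+O(d_1^2)$ is a function of $(q,d_1)$ with all derivatives bounded for $|d_1|\le1$.

(a) We have $\Gamma_2(q+d_1,\beta)-\Gamma_2(q,\beta)=\gamma f$ and $|\partial_q^2\Gamma_2|\le C\gamma$. Taylor's formula gives $|d_1|\le C|f|$ and $r_2d_1=f+O(f^2)$. Since $|r_1-r_2|\le C\|f\|_{C^1}$, the first claim follows. As $\M f=0$, it implies $\bar w_i=O(\|f\|_{C^1}\M|f|)$, which gives the other two.

(b), (c) Differentiate \eqref{eq:d} by $\partial^\alpha$, with $1\le|\alpha|=k\le7$. Apart from $\partial^\alpha a_1-(\partial^\alpha a_2)(q+d_1,\beta)$, each term is a product of at least two factors. These are derivatives of $\nabla d_1$ and shifted derivatives of $\nabla a_2$, of total order at most $k-1$. The shift has Jacobian $1+O(\eps_1)$. By the H\"older and Gagliardo--Nirenberg inequalities, these products are bounded in $L^2$ by $C\eps_1(\|u\|_{H^k}+\|d_1\|_{H^k})$. Absorbing the last term gives $\|d_1\|_{H^k}\le C\|u\|_{H^k}$. The same product estimate, applied to the quadratic remainders in $a_i$ and $w_i$, gives (c) and the bound on $w_i$.

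The variation of $d_1$ in a direction $(\tilde a_1,\tilde a_2)$ is
\[
\frac{\tilde a_1-\tilde a_2(q+d_1,\beta)}{1+(\partial_qa_2)(q+d_1,\beta)} .
\]
On bounded subsets of $H^7$ its $H^6$ norm is at most $C\|\tilde a\|_{H^6}$. The claims about $\mathcal F$ follow, since $H^6$ is an algebra and $\|r_i-1\|_{H^6}\le C\|u\|_{H^7}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local} (Global existence and exact rate)]
Let $\eps=\|u^0\|_{H^7}$. For $0<\varsigma\le\eps_1$ consider
\[
\partial_tu=\varsigma\Delta u+\mathcal F(u),\qquad u(0)=u^0 .
\]
By Lemma~\ref{lem:F}(b), Duhamel's formula and the contraction principle give a local solution in $C_tH^7\cap L^2_tH^8$. It continues as long as its $H^7$ norm stays bounded and its $H^5$ norm stays below $\eps_1$. We derive estimates on this interval that are independent of $\varsigma$.

\emph{Step 1: low norms.}
By \eqref{eq:f} and $c_1+c_2\ge2$, we have $\frac d{dt}\|f\|_{L^2}^2\le-2\|f\|_{L^2}^2$ for small $\eps_1$. Hence
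\begin{equation}\label{eq:low}
\|f\|_{L^2}+\|\mathcal F\|_{L^2}\le C\eps e^{-t},\qquad\|u\|_{L^2}\le C\eps .
\end{equation}

\emph{Step 2: the top norm.}
Let $|\alpha|=7$ and $h_i=\partial^\alpha u_i$. The Leibniz rule and the Gagliardo--Nirenberg inequality give
\[
\partial^\alpha\mathcal F_i=-(w_i-\bar w_i)\partial_qh_i-r_i\partial^\alpha w_i+r_i\partial^\alpha\bar w_i+\mathcal R_i,\qquad\|\mathcal R_i\|_{L^2}\le C\eps_1\|u\|_{H^7}.
\]
Multiply by $h_i/(c_ir_i)$ and integrate. The term containing $\partial^\alpha\bar w_i$ would lose a derivative. It vanishes, because $c_i$ and $\bar w_i$ do not depend on $\beta$ and $\M h_i=0$. The transport term is $O(\eps_1)\|h_i\|_{L^2}^2$ after integration by parts. Up to the error in Lemma~\ref{lem:F}(c), the two terms containing $\partial^\alpha w_i$ sum to at most
\[
-\|h_1\|_{L^2}^2-\|h_2\|_{L^2}^2+2(1+C\eps_1)\|h_1\|_{L^2}\|h_2\|_{L^2}\le C\eps_1\|u\|_{H^7}^2 .
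\]
The viscous term is at most $C\varsigma\|h_i\|_{L^2}^2$, and $|\partial_tr_i|\le C\eps_1$. So the energy $\mathcal E=\sum_{i}\sum_{|\alpha|=7}\int|\partial^\alpha u_i|^2/(c_ir_i)$ satisfies
\[
\dot{\mathcal E}\le C\eps_1\|u\|_{H^7}^2+C\|u\|_{H^7}\|u\|_{H^6}\le\tfrac15\mathcal E+C\|u\|_{L^2}^2 .
\]
Here we fixed $\eps_1$ small and interpolated $H^6$ between $L^2$ and $H^7$. With \eqref{eq:low} this gives $\|u\|_{H^7}\le C\eps e^{t/10}$.

\emph{Step 3: global existence.}
Interpolation now gives
\[
\|\mathcal F\|_{H^5}\le C\|\mathcal F\|_{L^2}^{1/6}\|\mathcal F\|_{H^6}^{5/6}\le C\eps e^{-t/12}.
\]
By Duhamel's formula, $\|u\|_{H^5}\le C\eps\le\eps_1/2$ if $\eps_0$ is small. So the solution is global. Moreover,
\begin{equation}\label{eq:C1}
\|f\|_{C^1}\le C\|f\|_{L^2}^{2/5}\|f\|_{H^5}^{3/5}\le C\eps e^{-2t/5}.
\end{equation}
The derivative $\partial_tu$ is bounded in $H^3$. By Arzel\`a--Ascoli, a subsequence converges locally uniformly as $\varsigma\to0$, together with two space derivatives. The limit solves \eqref{eq:u} and obeys the same bounds.

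\emph{Step 4: the process.}
Define $Q_i(t)$ by $\Gamma_i(t,Q_i(t),\beta)=U$, and set $X_t=\tau_1(Q_1)$ and $Y_t=\tau_2(Q_2)$. Then $p_t=p[u(t)]\in\Pi(\mu,\nu)$. Given $Q_1=q$, the label $\beta$ has density $r_1$ with respect to the uniform law, and $Y_t=\tau_2(q)+\tau_1'(q)w_1$. Hence
\[
m_t\circ\tau_1=\tau_2+\tau_1'\bar w_1,\qquad m_t'\circ\tau_1=c_1+\partial_q\bar w_1+\frac{\tau_1''}{\tau_1'}\bar w_1=O(1).
\]
By \eqref{eq:u}, $\dot Q_1=-\partial_t\Gamma_1/\partial_q\Gamma_1=w_1-\bar w_1$. So $\dot X_t=Y_t-m_t(X_t)$. The equation for $Y_t$ is symmetric, and we have a global classical solution.

\emph{Step 5: the rate.}
By \eqref{eq:f} and \eqref{eq:C1}, for each $q$,
\[
\big|\partial_t\M[f^2]+2(c_1+c_2)\M[f^2]\big|\le C\eps e^{-2t/5}\,\M[f^2] .
\]
By Lemma~\ref{lem:F}(a),
\[
V_t\circ\tau_1=(\tau_1')^2\M[r_1w_1^2]=(1+O(\eps))(\tau_2')^2\M[f^2].
\]
Gr\"onwall's inequality now gives \eqref{eq:rate} for small $\eps_0$. Finally, $Y_t$ and $\hat T(X_t)$ have the same law, so
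\[
J_{\rm OT}-J_t=\E\int_{\hat T(X_t)}^{Y_t}\big(\hat T^{-1}(y)-X_t\big)\,dy .
\]
Since $\hat T$ is bi-Lipschitz, this lies between two positive multiples of $\int V_t\,d\mu$.
\end{proof}

\section{Discussion}

\subsection{Concluding Remarks}
On the line, a classical solution with finite initial entropy cannot converge to any of the suboptimal stationary couplings, even though the dynamics has no noise. The Gaussian exponent \eqref{eq:gauss} is the constant case of the function $\hat T'+1/\hat T'$. The mean of this function gives the entropy growth of every such solution, and its pointwise values give the decay rates of the solutions in Theorem~\ref{thm:local}.

\subsection{Limitations}
We do not prove that a global classical solution exists from independent samples of general marginals, and we do not address uniqueness. Existence and exponential decay of the error are established here only for the data of Theorem~\ref{thm:local}. In particular, \eqref{eq:entrate} is not a bound on the speed of convergence of the cost. Whether Theorem~\ref{thm:global} extends to vanishing-noise limits of the projected Langevin dynamics remains open.

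\end{document}
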